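# The Price of Shared Learning Rates in Communication Efficient Adaptive Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning saves communication by letting nodes take many steps between synchronizations. Chen, Li and Li showed that such steps can diverge if every node adapts its own learning rate. Their local AMSGrad therefore uses a shared learning rate that is frozen between synchronizations. We show how far this design can be improved. In high dimension $d$, any method of this kind must either use as many communication rounds as a minibatch method, up to a constant, or lose the advantage of adaptivity under sparse noise. With a smaller number $R$ of rounds, the noise term in its iteration complexity exceeds that of a single adaptive node by a factor $d/R$, up to one logarithm. This holds on identical data, for any number of nodes, and for arbitrary momentum, preconditioning matrices, randomization and server computation. A simple algorithm matches the bound. A dimension-dependent loss persists for i.i.d. noise.

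**Keywords:** Federated Learning, Adaptive Method, Nonconvex Optimization, Lower Bound

## 1 Introduction

When a model is trained on many devices, exchanging parameters often costs more than computing gradients. Federated Averaging (McMahan et al., 2017) reduces this cost by running several SGD steps between exchanges. Adaptive methods such as AdaGrad (Duchi et al., 2011) and AMSGrad (Reddi et al., 2018) address a different difficulty. They rescale each coordinate separately, so that a few noisy coordinates do not force a small stepsize on all the others.

Chen, Li and Li (2021) studied how to combine the two ideas. They found that averaging independent AMSGrad runs can diverge, because the nodes' learning rates disagree. In their local AMSGrad, all nodes use one learning rate, which changes only at a synchronization. They state a rate $O(\sqrt{d/(TN)})$ for $N$ nodes and $T$ steps, with about $T^{3/4}$ rounds.

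That guarantee charges every coordinate for the noise of the worst one, so it does not yet show a gain from adaptivity. One would like to replace the largest coordinate noise by the average, and also to use fewer rounds. We ask how far both improvements can be pushed together while the learning rate stays frozen between synchronizations.

**Our contributions.** Let $\sigma$ be the average noise level of a coordinate, $L$ the smoothness, $\Delta$ the initial gap and $\varepsilon$ the target accuracy. Put
$$n=L\Delta/\varepsilon^2,\qquad \rho=d\sigma^2/\varepsilon^2 .$$
We define a class of *frozen-rate methods* that contains local AMSGrad, and determine its complexity for $d\gtrsim n^2\log(NT)$. The last row below is new.

| Method | Rounds | Steps per node |
|---|---|---|
| SGD on one node | none | $O(n(1+\rho d))$ |
| Sign descent on one node | none | $O(n(1+\rho))$ |
| Minibatch sign descent at the server | $\Theta(n)$ | $O(n(1+\rho/N))$ |
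| Best frozen-rate method, any $N$ | $R\le cn$ | $\tilde\Theta(n(1+\rho d/R))$ |

Thus the two improvements can be combined down to order $n$ rounds, and no further. A method with no local updates already reaches that limit. Below it, $R$ rounds reduce the noise term of SGD by only a factor $R$.

## 2 Related Work

**Federated learning.** Besides local AMSGrad, our class contains Federated Averaging, SCAFFOLD (Karimireddy et al., 2020) and the server-side adaptive methods of Reddi et al. (2021). Wang et al. (2021) study private learning rates and corrections for their bias. Cheng and Glasgow (2025) show that a local Adam can beat its minibatch version on weakly convex problems. Their nodes clip gradients and update denominators within a round, so their method lies outside our class.

Lower bounds for unrestricted algorithms with intermittent communication (Woodworth et al., 2021; Patel et al., 2022) cannot exceed the complexity of one node. They therefore cannot detect the loss proved here.

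**Adaptive gradient methods.** Bernstein et al. (2018) analyze sign descent using coordinate-wise noise levels and the $\ell_1$ norm of the gradient. The closest result to ours is by Jiang, Maladkar and Mokhtari (2024). In this geometry, they separate AdaGrad from constant-stepsize SGD by a factor $d$. Tao, Yu and Zhang (2026) compare sign descent with SGD through $\ell_1$ lower bounds. Levy and Duchi (2019) show that linear updates with any one fixed preconditioner have suboptimal regret on certain convex sets. The view that linearity is the obstruction comes from their work. Our bound allows the preconditioner to be relearned $R$ times, applies to any output rule, and is sharp in $R$.

Our construction starts from the randomly rotated chain of Carmon et al. (2020). It uses a smooth indicator of the last active link in the manner of Arjevani et al. (2023). We add a gate that opens only when the query is aligned with the current link, and show that linear updates cannot achieve this alignment under sparse noise.

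## 3 Distributed Training with Frozen Learning Rates

**Notation.** Node $i$ queries $x_{t,i}\in\mathbb R^d$ at step $t$. There are $R$ rounds of $k$ steps, and $T=kR$. The steps of round $r$ form the set $\mathcal T_r$. We write $\|\cdot\|$ for the Euclidean or operator norm, $I_J$ for the projection onto the coordinates in $J$, and $\Pi_V$ for the projection onto a subspace $V$. The letters $c,C$ denote positive absolute constants, and $\Lambda=\log(3NT)$. We assume $n\ge1$.

### 3.1 Distributed Optimization

All nodes have the same objective $f$. Lower bounds for this case also apply when their objectives are allowed to differ.

**Assumptions:**

**A1:** $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$.

**A2:** $g_{t,i}=\nabla f(x_{t,i})+\xi_{t,i}$. Given the past, $\xi_{t,1},\dots,\xi_{t,N}$ are independent and have mean zero.

**A3:** There are numbers $\sigma_{t,j}$, unknown to the method, such that
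$$\mathbb E[(\xi_{t,i})_j^2\mid\text{past}]\le\sigma_{t,j}^2,\qquad \frac1d\sum_{j=1}^d\Big(\frac1T\sum_{t=1}^T\sigma_{t,j}^2\Big)^{1/2}\le\sigma .$$

**A4:** Given the past, each $(\xi_{t,i})_j$ has a symmetric distribution.

A3 is the noise analogue of the quantity $\sum_j\|g_{1:T,j}\|$ in the regret bounds of AdaGrad and AMSGrad. It holds whenever every coordinate has variance at most $\sigma^2$. We need A4 only for the matching upper bound, and our hard instances satisfy it.

A method *succeeds* if, on every instance, its output satisfies
$$\|\nabla f(\hat x)\|_1\le\varepsilon\sqrt d\tag{1}$$
with probability at least $2/3$. Condition (1) is implied by $\|\nabla f(\hat x)\|\le\varepsilon$. It is related to the measure of Chen, Li and Li through $\|\nabla f\|_1^2\le\|\hat v^{1/2}\|_1\|\nabla f/\hat v^{1/4}\|^2$.

### 3.2 Frozen-Rate Methods

At the start of round $r$, the server knows its random seed and every gradient from earlier rounds. From these it chooses, in any measurable way, matrices $P_{r,i}\in\mathbb R^{d\times d}$, vectors $a_{t,i}$ and scalars $\theta_{t,s,i}$. Node $i$ then queries
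$$x_{t,i}=a_{t,i}-P_{r,i}\sum_{s\in\mathcal T_r,\ s<t}\theta_{t,s,i}\,g_{s,i},\qquad t\in\mathcal T_r.\tag{2}$$
The output is any function of the seed and all $NT$ gradients. We call this a **frozen-rate method**.

For local AMSGrad, $P_{r,i}=\alpha\,\mathrm{diag}(\hat v_{(r-1)k})^{-1/2}$ and $\theta_{t,s,i}=1-\beta_1^{t-s}$. The vector $a_{t,i}$ contains the averaged model and the momentum inherited from earlier rounds. The last update of a round uses the new $\hat v$ and belongs to the server. Control variates, scalar stepsize schedules and restarts also fit (2).

Our benchmarks follow from the argument of Bernstein et al. (2018), which Appendix C adapts to A3.

**Proposition 3.1.** *Under A1–A3, one node running minibatch sign descent succeeds without communication if $T\ge Cn(1+\rho)$. Some frozen-rate method succeeds if $R\ge Cn$ and $NT\ge Cn\rho$.*

## 4 Adaptive Gradient Methods with Few Communication Rounds

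### 4.1 Failure of frozen learning rates

The single node in Proposition 3.1 needs no rounds at all. One might expect $N$ nodes, helped by an unrestricted server, to do at least as well. With frozen learning rates they cannot.

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $R\le cn$ and $d\ge Cn^2\Lambda$, and suppose that either*
$$\text{(a)}\quad T\le cn\Big(1+\frac{\rho d}{R\Lambda}\Big)\qquad\text{or}\qquad\text{(b)}\quad NT\le\frac{c\rho d}{\Lambda^3}.$$
*Then every frozen-rate method violates (1) with probability at least $0.9$ on some instance satisfying A1–A4. The noise does not depend on the query points. In case (a) it is Gaussian. In case (b) it is i.i.d. over steps and nodes, so A3 holds with $\sigma_{t,j}=\sigma_j$.*

For example, let $\rho=n$. One adaptive node needs $O(n^2)$ steps in every dimension. A frozen-rate method with $cn$ rounds needs $\tilde\Omega(nd)$ steps per node. Case (b) shows that a loss linear in $d$ remains under the usual time-independent variance bounds.

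The proof is in Appendix A, and its idea is as follows. The objective is a chain of hidden directions $u_1,u_2,\dots$. A query reveals $u_{l+1}$ only if, after the earlier directions are removed, it makes a bounded angle with $\pm u_l$. The noise occupies a few coordinates that the server cannot predict. A preconditioner that suppresses most directions also suppresses the unknown $u_l$. One that passes many directions also passes the noise, which spoils the angle. A node must therefore average many gradients for each link, or wait for the server.

### 4.2 Local SGD with a shared mask

Algorithm 1 matches case (a) using one node. It accumulates squared gradients, as AdaGrad does, and sets a coordinate's learning rate to zero once its sum is large. It discards the steps taken after the frozen rate became out of date. Here $\operatorname{clip}$ truncates each coordinate to $[-2\lambda,2\lambda]$.

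> **Algorithm 1: Masked local SGD with rollback**
>
> **Input:** $\eta,\lambda$. Set $z_1=0$, $v=0$ and $S=[d]$.
>
> For each round $r$:
> 1. The node starts at the current $z$ and takes $k$ steps $x_{t+1}=x_t-\eta I_Sg_t$.
> 2. For $t\in\mathcal T_r$ in order, the server sets $\tilde g_t=I_S\operatorname{clip}(g_t)$, $z_{t+1}=z_t-\eta\tilde g_t$ and $v\leftarrow v+\tilde g_t^2$.
> 3. As soon as $v_j>\lambda^2$ for some $j\in S$, the round is *interrupted*. All such $j$ leave $S$, and the later steps of the round use $\tilde g_t=0$.
>
> **Output:** $z_t$, with $t$ uniform in $[T]$.

This is a frozen-rate method with $P_{r,1}=\eta I_S$.

## 5 Convergence of Masked Local SGD

**Theorem 5.1.** *Assume A1–A4, $d\ge160Rn$ and $T\ge Cn(1+\rho d/R)$. Then Algorithm 1 succeeds with*
$$\eta=\frac{200\Delta}{T\varepsilon^2},\qquad\lambda=100\max\Big\{\frac{d\sigma\sqrt T}{R},\ \varepsilon\sqrt k\Big\}.$$

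The term $n$ is the cost of noiseless gradient descent. The second term arises because $R$ rounds suffice to remove about $R$ noisy coordinates. After the $R$ noisiest are removed, the remaining time-averaged variance is at most $d^2\sigma^2/R$. The proof is in Appendix B. Together with Theorem 4.1, it gives the following characterization.

**Corollary 5.2.** *Assume A1–A4, $R\le cn$ and $d\ge Cn^2\Lambda$. For every $N$, some frozen-rate method succeeds if $T\ge Cn(1+\rho d/R)$, and none succeeds if $T\le cn(1+\rho d/(R\Lambda))$.*

The corollary uses the freedom in A3 for variances to change between rounds. We do not claim that case (b) is tight. The result limits improvements of the guarantee of Chen, Li and Li, and does not conflict with that guarantee, which uses more rounds.

Their analysis also assumes bounded stochastic gradients. Our objectives have bounded gradients, and truncating our noise at a high level changes a run with arbitrarily small probability. So the lower bound persists for bounded stochastic gradients, although we do not prescribe the bound.

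## 6 Conclusion

Sharing a frozen learning rate avoids the divergence of naive local AMSGrad, at a price that no tuning removes. Below the minibatch number of rounds, the price is a factor $\tilde\Theta(d/R)$ in the noise term. To avoid it, a method must leave the class (2), for instance by clipping or rescaling gradients within a round. The case $d\ll n^2$ remains open, as does the case of a matrix that follows a preset schedule within each round.

# Appendix

## A Proof of Theorem 4.1

Let $q=\lfloor d/2\rfloor$. We use two classical facts.

**F1** (Kashin, 1977). For an absolute $c_K>0$, there is $A\in\mathbb R^{q\times d}$ with orthonormal rows such that $\|A^\top w\|_1\ge c_K\sqrt d\,\|w\|$ for all $w$.

**F2** (Vershynin, 2018, Chapter 5). Let $u$ be uniform on the unit sphere of a $q'$-dimensional space. Fix a unit vector $w$, a subspace $V$ and $s>0$. Each of the events $|\langle u,w\rangle|\ge s$ and $\|\Pi_Vu\|\ge\sqrt{\dim V/q'}+s$ has probability at most $2e^{-cq's^2}$.

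### A.1 The objective

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Fix a smooth odd $\Phi$ with $|\Phi|\le4$ that is the identity on $[-3,3]$ and constant on $[4,\infty)$. Put
$$\Gamma(t)=\psi(|t|),\qquad\Psi(t)=\psi(|t|-1),\qquad\varphi(t)=t^2(1-\Psi(t)).$$

Let $u_1,\dots,u_H\in\mathbb R^q$ be orthonormal. For $w\in\mathbb R^q$, write $y_h=\langle u_h,w\rangle$ and $y_0=3$. The absolute constants $B_1,B_2,B_3\ge1$ are chosen below. Set
$$Z=B_3H,\qquad\beta(D)=\psi\big(D/(2B_2)\big),\qquad\omega(w)=1-\psi(\|w\|/Z).$$
For $1\le l\le H$, define
$$D_l(w)^2=\|w\|^2-\sum_{h\le l}y_h^2\Psi(y_h),\qquad\chi_h(y)=1-\psi\Big(1+\sum_{j=h}^l\Gamma(y_j)\Big),$$
$$Q_l(y,D)=-\sum_{h=1}^l\Big[\big(1-\beta(D)\chi_h(y)\big)\Psi(y_{h-1})\Phi(y_h)+4\operatorname{sgn}(y_h)\Psi(y_h)\Big]+B_1\int_0^D\psi(s/B_2)\,ds,$$
$$G_l(w)=Q_l(y,D_l(w)),\qquad F_l(w)=\omega(w)\big(G_l(w)-(8+2B_1)Z\big)+\sqrt{Z^2+\|w\|^2}.$$

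The function $F_l$ involves only $u_1,\dots,u_l$. The factor $1-\beta\chi_h$ is the gate: it hides the next link when $w$ is far from the span of the active links.

**Lemma A.1.** *For suitable $B_1,B_2,B_3$, there are absolute constants $c_F,C_F>0$ and $\gamma\in(0,1)$ such that:*

1. *$F_H$ is $C_F$-smooth and $F_H(0)-\inf F_H\le C_FH$.*
2. *$\nabla F_l(w)$ is within distance $C_F$ of $\operatorname{span}(u_1,\dots,u_{l-1})$.*
3. *If $|y_H|<3$ or $\|w\|\ge2Z$, then $\|\nabla F_H(w)\|\ge c_F$.*
4. *Let $l<H$, and let $z$ be the component of $w$ orthogonal to $u_1,\dots,u_{l-1}$. Then $\nabla F_H(w)=\nabla F_l(w)$ if $\|w\|\ge2Z$. The same holds if $|y_h|<1$ for all $h>l$ and $|\langle z,u_l\rangle|\le\gamma\|z\|$.*

**Proof:** We first bound derivatives. Recall that a nonnegative function $g$ on $\mathbb R$ satisfies $g'^2\le2g\sup|g''|$. Hence $\Gamma'^2\le C\Gamma$ and $\varphi'^2\le C\varphi$.

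Write $Q_l=Q^0(y)+\beta(D)E(y)+B_1\int_0^D\psi(s/B_2)\,ds$, where $E=\sum_h\chi_h\Psi(y_{h-1})\Phi(y_h)$. The function $Q^0$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries.

The $h$-th term of $E$ vanishes, with all its derivatives, unless $|y_{h-1}|>2$ and $\sum_{j\ge h}\Gamma(y_j)<1$. The second condition forces $|y_j|<2$ for all $j\ge h$, so at most one $h$ meets both conditions. For that $h$ we have $\sum_{j\ge h}\Gamma'(y_j)^2\le C$. Consequently $|E|\le4$, and $\|\nabla E\|$ and $\|\nabla^2E\|$ are bounded.

Let $C_0\ge1$, depending only on $\psi$ and $\Phi$, bound $\psi'$, $|\varphi'|$, $\|\nabla E\|$ and every $|\partial_{y_h}Q_l|$. Set $B_1=C_0+3$ and $B_2=C_0(B_1+1)$. Then $|\beta'E|\le1$, so
$$|\partial_DQ_l|\le B_1+1,\qquad\partial_DQ_l=0\ \text{ if }D\le B_2,\qquad\partial_DQ_l\ge B_1-1\ \text{ if }D\ge2B_2.\tag{3}$$

Let $w_\perp$ be the component of $w$ orthogonal to $u_1,\dots,u_l$. Then
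$$D_l^2=\|w_\perp\|^2+\sum_{h\le l}\varphi(y_h).\tag{4}$$
Where $D_l>0$, this gives $\|\nabla D_l\|\le C$, $\|\nabla^2D_l\|\le C/D_l$, and $|\langle\nabla D_l,u_h\rangle|\le C_0/(2D_l)$ for $h\le l$. By (3), $G_l$ has a bounded Hessian, $\|\nabla G_l\|\le C\sqrt H$, and
$$|\partial_DQ_l\cdot\langle\nabla D_l,u_h\rangle|\le\tfrac12.\tag{5}$$
Since $\partial_{y_h}Q_l=0$ when $|y_h|\ge4$, we also have $|\langle\nabla G_l,w\rangle|\le C_1\|w\|$ whenever $\|w\|\ge H$.

On $\|w\|\le2Z$ we have $|G_l|\le(8+2B_1)Z$. Differentiating $F_l$ therefore gives, for a scalar $\mu=\mu(w)$,
$$\nabla F_l=\omega\nabla G_l+\mu w,\qquad\frac1{\sqrt{Z^2+\|w\|^2}}\le\mu\le\frac{C_2}{\max\{Z,\|w\|\}}.\tag{6}$$
The constants $C_1,C_2\ge1$ do not depend on $B_3$. Set $\omega_0=1/(4C_1)$ and $B_3=12C_2/\omega_0$, so that $3\mu\le\omega_0/4$.

*Parts 1 and 2.* Smoothness follows from the product rule, since $\|\nabla\omega\|\le C/Z$ and $\|\nabla^2\omega\|\le C/Z^2$. Also $F_H(0)\le Z$ and $F_H\ge-2(8+2B_1)Z$. Modulo $u_1,\dots,u_{l-1}$, the gradient (6) equals $\omega\,\partial_{y_l}Q_l\,u_l+\omega\,\partial_DQ_l\nabla D_l+\mu w$. Each of these terms is bounded.

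*Part 3.* If $\omega\le\omega_0$, then $\|w\|\ge Z$, and the radial derivative of $F_H$ is at least $1/\sqrt2-1/4$. Otherwise $\|w\|<2Z$, so there is a first index $h\ge1$ with $|y_h|<3$. Then $\Psi(y_{h-1})=1$, and $\chi_j$ vanishes near $y$ for every $j<h$. There are two cases.

Suppose that $D_H\le2B_2$, or that $|y_j|\ge2$ for some $j\ge h$. Then $\beta\chi_h$ and its $y_h$-derivative vanish, and
$$\partial_{y_h}Q_H=-1-(1-\beta\chi_{h+1})\Psi'(y_h)\Phi(y_{h+1})-4|\Psi'(y_h)|\le-1.$$
The middle term is absent if $h=H$. By (5) and (6), $\langle\nabla F_H,u_h\rangle\le-\omega/2+3\mu\le-\omega_0/4$.

Suppose instead that $D_H>2B_2$ and $|y_j|<2$ for all $j\ge h$. Put $w'=w-\sum_{1\le j<h}y_ju_j$. Then $D_H=\|w'\|$ and $\nabla D_H=w'/\|w'\|$. Moreover $\partial_{y_h}Q^0=-1$ and $\partial_{y_j}Q^0=0$ for $j>h$. So the vector $(\partial_{y_j}Q_H)_{j\ge h}$ has norm at most $1+C_0$. By (3),
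$$\langle\nabla G_H,w'\rangle/\|w'\|\ge(B_1-1)-(1+C_0)=1.$$
Since $\langle w,w'\rangle\ge0$, (6) gives $\|\nabla F_H\|\ge\omega_0$.

*Part 4.* If $\|w\|\ge2Z$, then $\omega$ and $\nabla\omega$ vanish, and the claim follows. On the open set where $|y_h|<1$ for all $h>l$, we have $D_H=D_l$ and
$$G_H-G_l=-(1-\beta(D_l))\Psi(y_l)\Phi(y_{l+1}).$$
This difference and its gradient vanish if $|y_l|\le2$ or $D_l\ge4B_2$. Take $\gamma=(1+4B_2^2)^{-1/2}$. If $2<|y_l|\le\gamma\|z\|$, then (4) gives
$$D_l^2\ge\|z\|^2-y_l^2\ge(\gamma^{-2}-1)y_l^2\ge16B_2^2.\qquad\square$$

Now put $\bar\varepsilon=2\varepsilon/(c_Kc_F)$ and
$$f(x)=\frac{C_F\bar\varepsilon^2}{L}F_H\Big(\frac{LAx}{C_F\bar\varepsilon}\Big).$$
This function satisfies A1 if $H\le c_1n$, for an absolute $c_1\le1$. By F1, it violates (1) wherever $\|\nabla F_H\|\ge c_F$.

The class (2) is invariant under rescaling points and gradients. We may therefore work with the objective $F_H(Ax)$. In these units A3 becomes
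$$\sum_j\Big(\frac1T\sum_t\sigma_{t,j}^2\Big)^{1/2}\le\frac{d\sigma}{\bar\varepsilon}=c_2\sqrt{\rho d}.\tag{7}$$

### A.2 The noise

Set
$$p=\Big\lfloor\frac{\gamma^2q}{64}\Big\rfloor,\quad m_0=8\log(200NT),\quad m=\Big\lceil\frac{32m_0d}{p}\Big\rceil,\quad C_3=C_F\Big(1+\frac2\gamma\Big),\quad s_0=\frac{2C_3}{\sqrt{m_0}}.$$
The assumption on $d$ ensures that $p\ge\max\{n,2m_0\}$. Also $s_0m=O(\sqrt\Lambda)$.

Split each round into $\lceil k/K\rceil$ consecutive *segments* of at most $K$ steps. Number all segments in order as $1,\dots,H-1$. This defines $H$, and $H\le\min\{T+1,\ 2R+T/K\}$.

**Case (a).** Take $K=1+\lfloor c_3\rho d/(R\Lambda)\rfloor$. For each round, independently, let $J_r$ be the set formed by $m$ uniform draws from $[d]$. Given these sets, use independent noises
$$\xi_{t,i}\sim\mathcal N\big(0,\ s_0^2(K-1)I_{J_r}\big),\qquad t\in\mathcal T_r.$$
The left side of (7) is at most $s_0m\sqrt{(K-1)R}$, so (7) holds for a small absolute $c_3$. If $c$ in the theorem is small enough, then $H\le c_1n$.

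**Case (b).** Take $K=k$, so that $H=R+1\le c_1n$. Draw a table of $2NTm$ independent pairs $(j,X)$. Here $j$ is uniform in $[d]$, and $X\in[1,2k]$ is independent of $j$, with $\mathbb P(X\ge x)=1/x$ on that interval.

To generate one noise vector, pick $m$ table entries uniformly with replacement. Add their vectors $s_0Xe_j$, each multiplied by a fresh standard Gaussian. Given the table, the noises are i.i.d. and symmetric. The left side of (7) is at most $s_0(2NT)^{-1/2}\sum_{\rm table}X$, whose mean is
$$s_0m\sqrt{2NT}\,(1+\log2k)=O\big(\sqrt{NT\Lambda^3}\big).$$
For small $c$, Markov's inequality shows that the table satisfies (7) with probability at least $0.99$.

The next lemma shows that a fixed projection of rank $p$ is unlikely to miss such noise.

**Lemma A.2.** *Let $Y\in\mathbb R^{p\times d}$ have orthonormal rows, and put $\pi(J)=\sum_{j\in J}\|Ye_j\|^2$.*

1. *Let $J$ be the set of coordinates proposed in a finite sequence of trials, at most one per trial. Suppose trial $\iota$ proposes each given coordinate with conditional probability at least $\kappa_\iota/d$. If the $\kappa_\iota\ge0$ are fixed and sum to at least $m/4$, then $\mathbb P(\pi(J)<m_0)\le e^{-m_0}$.*
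2. *Fix $J$ with $\pi(J)\ge m_0$, a number $\nu>0$ and a vector $a'$. If $\zeta$ is Gaussian with covariance $\succeq s_0^2\nu^2I_J$, then $\mathbb P(\|a'-Y\zeta\|<C_3\nu)\le e^{-m_0/8}$.*

**Proof:** The weights $\|Ye_j\|^2$ lie in $[0,1]$ and sum to $p$. While the collected weight is below $m_0\le p/2$, its next increment $\delta\in[0,1]$ has conditional mean at least $\kappa_\iota p/(2d)$. Since $e^{-\delta}\le1-\delta/2$, induction over the trials gives
$$\mathbb E\big[e^{-\pi(J)}\mathbf 1\{\pi(J)<m_0\}\big]\le e^{-mp/(16d)}\le e^{-2m_0}.$$
This proves part 1.

For part 2, let $B=YI_JY^\top$. Then $0\preceq B\preceq I$ and $\operatorname{tr}B\ge m_0$. The Gaussian integral gives
$$\mathbb E\exp\Big(-\frac{\|a'-Y\zeta\|^2}{2s_0^2\nu^2}\Big)\le\det(I+B)^{-1/2}\le e^{-m_0/4}.$$
Apply Markov's inequality, using $C_3^2/(2s_0^2)=m_0/8$. $\square$

### A.3 One link per segment

Choose the orthonormal system $(u_h)$ uniformly at random. Draw all noise in advance, independently of this system and of the method's seed.

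Consider an *auxiliary run* in which a query $x$ in segment $l$ receives $A^\top\nabla F_l(Ax)$ plus its noise. Through segment $l$, this run depends only on the seed, the noise and $u_1,\dots,u_l$. We show that it coincides with the true run with high probability.

**Later links are not guessed.** Let $w=Ax_{t,i}$ be an auxiliary query in segment $l$, and let $h>l$. Given the seed, the noise and $u_1,\dots,u_l$, the vector $u_h$ is uniform on the unit sphere of a space of dimension at least $q/2$. By F2,
$$\mathbb P\big(\|w\|<2Z,\ |\langle w,u_h\rangle|\ge1\big)\le2e^{-cq/Z^2}.\tag{8}$$
The same bound holds for $w=A\hat x$ and $h=H$. There are at most $(NT+1)(T+1)$ such events, and $Z\le B_3n$. Since $d\ge Cn^2\Lambda$, their union has probability at most $0.01$.

**No query is aligned with the current link.** Fix a query $(t,i)$ in segment $l$ and round $r$. Put
$$U=\operatorname{span}(u_1,\dots,u_{l-1}),\qquad z=\Pi_{U^\perp}Ax_{t,i},\qquad M=\Pi_{U^\perp}AP_{r,i},\qquad V_0=MA^\top U.$$
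With $s$ ranging over the earlier steps of this segment, put
$$\theta_s=\theta_{t,s,i},\qquad\nu=\sum_s|\theta_s|,\qquad\zeta=\sum_s\theta_s\xi_{s,i}.$$
By (2) and part 2 of Lemma A.1,
$$z\in a-M(\zeta+b)+V_0,\qquad\|b\|\le C_F\nu.\tag{9}$$
The vector $a\in U^\perp$ is determined before the segment starts. The vector $b$ may depend on $u_l$ and on the noise in any way.

Regard $\Pi_{V_0^\perp}M$ as a map into $U^\perp$. Take its singular value decomposition $\sum_j\tau_jo_jv_j^\top$, with $\tau_1\ge\tau_2\ge\cdots\ge0$. Let $Y$ have rows $v_1^\top,\dots,v_p^\top$, and put
$$V=V_0+\operatorname{span}(o_1,\dots,o_p,\ a-M\zeta).$$
By (9), $z$ is within distance $\tau_p\|b\|$ of $V$. Hence
$$|\langle z,u_l\rangle|\le\|\Pi_Vu_l\|\,\|z\|+\tau_pC_F\nu.\tag{10}$$

The space $V\subseteq U^\perp$ has dimension at most $H+p\le2p$. It depends only on the seed, the noise and $u_1,\dots,u_{l-1}$. Since $\sqrt{2p/(q/2)}\le\gamma/4$, F2 gives
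$$\mathbb P\big(\|\Pi_Vu_l\|>\gamma/2\big)\le2e^{-cd}.\tag{11}$$

If $\tau_p\nu=0$, the last term of (10) vanishes. Otherwise define $a'_j=\langle o_j,a\rangle/\tau_j$ for $j\le p$. The vectors $o_1,\dots,o_p$ are orthogonal to $V_0$, and projecting (9) onto them gives
$$\|z\|\ge\tau_p\|a'-Y(\zeta+b)\|\ge\tau_p\big(\|a'-Y\zeta\|-C_F\nu\big).\tag{12}$$
We claim that
$$\|a'-Y\zeta\|\ge C_3\nu\quad\text{except with probability }e^{-m_0}+e^{-m_0/8}.\tag{13}$$

*In case (a),* the matrix $Y$ is determined by $P_{r,i}$ and $U$, so it is independent of $J_r$. Part 1 of Lemma A.2 applies to $J_r$ with every $\kappa_\iota=1$. Now condition also on $J_r$ and on the run before the segment. This fixes $a'$, and $\zeta$ is Gaussian with covariance
$$s_0^2(K-1)\Big(\sum_s\theta_s^2\Big)I_{J_r}\succeq s_0^2\nu^2I_{J_r}.$$
The inequality is Cauchy–Schwarz, as the sum has at most $K-1$ terms. Part 2 of the lemma gives (13).

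*In case (b),* reveal a table entry only when it is first picked. Condition on the seed, on $u_1,\dots,u_{l-1}$, and on everything drawn or revealed in earlier rounds. This fixes $Y$, $a'$ and the $\theta_s$. Examine the picks of node $i$ in order. At most half of the table is ever revealed, so each pick is new with conditional probability at least $1/2$.

Say that a pick $(j,X)$ at step $s$ proposes $j$ if $|\theta_s|X\ge\nu$. We may take
$$\kappa_\iota=\frac12\Big(\frac{|\theta_s|}{\nu}-\frac1{2k}\Big)_+.$$
There are $m$ picks per step and fewer than $k$ steps, so these numbers sum to at least $m/4$. Given all picks and entries, $\zeta$ is Gaussian with covariance $\succeq s_0^2\nu^2I_J$, where $J$ is the proposed set. Lemma A.2 again gives (13).

By (12) and (13), the last term of (10) is at most $\gamma\|z\|/2$. Combine this with (11) and take a union bound over the $NT$ queries. With probability at least $0.98$, every auxiliary query satisfies $|\langle z,u_l\rangle|\le\gamma\|z\|$.

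**End of the proof.** With probability at least $0.96$, this last property holds, none of the events (8) occurs, and (7) holds. Part 4 of Lemma A.1 then applies at every auxiliary query. By induction on $t$, the true run equals the auxiliary run. By part 3, its output violates (1).

An instance consists of $(u_h)$ together with the sets $J_r$ or the table. By averaging, some fixed instance satisfies (7) and has failure probability at least $0.96$. $\square$

## B Proof of Theorem 5.1

Let $S_t$ be the set $S$ used by the server at step $t$, with $S_t=\emptyset$ at discarded steps. It is determined by the past. No coordinate in $S$ is clipped before an interrupting step, so $x_t=z_t$ at every step that is not discarded.

For $j\in S_t$, define
$$\delta_{t,j}=\operatorname{clip}(g_t)_j-\operatorname{clip}(\xi_t)_j,\qquad W_{t,j}=\partial_jf(z_t)\,\delta_{t,j}.$$
Set both to zero for $j\notin S_t$, and let $W_t=\sum_jW_{t,j}$. Clipping is monotone and 1-Lipschitz, so $W_{t,j}\ge\delta_{t,j}^2$. By A4, $\mathbb E\langle\nabla f(z_t),\tilde g_t\rangle=\mathbb EW_t$.

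We first bound the squared steps. Let $X_j^2=\sum_{s\le T}(\xi_s)_j^2$. By A3,
$$\mathbb E\sum_jX_j\le\Xi:=d\sigma\sqrt T=\varepsilon\sqrt{\rho dT}.$$
The accumulator $v_j$ never exceeds $5\lambda^2$, and $(\tilde g_s)_j^2\le2\delta_{s,j}^2+2(\xi_s)_j^2$. Hence, for every $t$,
$$\sum_{s\le t}(\tilde g_s)_j^2\le2\sum_{s\le t}W_{s,j}+\min\{5\lambda^2,2X_j^2\}\le2\sum_{s\le t}W_{s,j}+4\lambda X_j.\tag{14}$$

We have $\lambda\Xi\le100\varepsilon^2T(1+\rho d/R)$. The assumption on $T$ therefore gives $L\eta\le1/2$ and $2L\eta^2\lambda\Xi\le\Delta$. Summing the smoothness inequality and applying (14), we obtain
$$\mathbb Ef(z_{t+1})-\inf f+\frac\eta2\sum_{s\le t}\mathbb EW_s\le\Delta+2L\eta^2\lambda\Xi\le2\Delta.$$
In particular, $\sum_{s\le T}\mathbb EW_s\le T\varepsilon^2/50$.

Let $J$ be the final set of removed coordinates. Each has $v_j>\lambda^2$, so (14) gives
$$\mathbb E|J|\le\frac{T\varepsilon^2}{25\lambda^2}+\frac{4\Xi}\lambda\le\frac R{20}.$$
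At most $|J|$ rounds are interrupted. For the random output index $t$, we therefore have these bounds:

- $|J|>R$ with probability at most $0.05$.
- Step $t$ lies in an interrupted round with probability at most $0.05$.
- $W_t>\varepsilon^2/4$ with probability at most $0.08$.
- $f(z_t)-\inf f>20\Delta$ with probability at most $0.1$.

With probability above $2/3$, none of these events occurs. In that case $|(g_t)_j|\le\lambda$ for every $j\in S_t$. If such a coordinate had $|(\xi_t)_j|>2\lambda$, then $W_t\ge\delta_{t,j}^2\ge\lambda^2>\varepsilon^2/4$, which is excluded. So $\delta_{t,j}=\partial_jf(z_t)$ on $S_t$, and $\|I_{S_t}\nabla f(z_t)\|\le\varepsilon/2$.

At most $R$ coordinates lie outside $S_t$. Also $\|\nabla f(z_t)\|^2\le2L(f(z_t)-\inf f)\le40L\Delta$. Using $d\ge160Rn$, we conclude that
$$\|\nabla f(z_t)\|_1\le\tfrac12\varepsilon\sqrt d+\sqrt{40RL\Delta}\le\varepsilon\sqrt d.\qquad\square$$

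## C Proof of Proposition 3.1

Make $M=\lceil72n\rceil$ updates $x\leftarrow x-\alpha\operatorname{sgn}(\bar g)$, with $\alpha=\sqrt{2\Delta/(LdM)}$. Each $\bar g$ averages gradients at $x$ from $N'$ nodes over $b\ge T/(2M)$ steps. For the first claim, take $N'=1$ and $b=\lfloor T/M\rfloor$. For the second, take $N'=N$ and $b=k\lfloor R/M\rfloor$, which has the form (2) with $P_{r,i}=0$.

By smoothness, each update decreases $f$ by at least
$$\alpha\|\nabla f(x)\|_1-2\alpha\|\bar g-\nabla f(x)\|_1-L\alpha^2d/2.$$
By A2, A3 and Jensen's inequality, the average of $\mathbb E\|\bar g-\nabla f(x)\|_1$ over the updates is at most $2d\sigma\sqrt{M/(N'T)}$. A uniformly chosen one of the $M$ query points therefore satisfies
$$\mathbb E\|\nabla f(\hat x)\|_1\le\varepsilon\sqrt d\Big(\sqrt{2n/M}+4\sqrt{\rho M/(N'T)}\Big)\le\tfrac13\varepsilon\sqrt d$$
once $N'T\ge576\rho M$. Markov's inequality gives (1) with probability at least $2/3$. $\square$
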